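\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm2e}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\graph}{\mathcal{G}}
\newcommand{\vertices}{\mathcal{V}}
\newcommand{\edges}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ex}{\mathsf{Ex}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\fwr}{\texttt{fwr}}
\newcommand{\fwd}{\texttt{fwd}}
\newcommand{\trace}{\texttt{trace}}

\title{\bf Forwarding Without Duplicates: \\ Nearly Tight Transmission Bounds for \\ Rumor Spreading in Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many transmissions does it take to spread $m$ rumors over an unknown strongly connected digraph with $n$ vertices, out-degree at most $d$ and diameter at most $D$? Forwarding without repeating (\fwr) uses at most $mnd$. We show that the worst-case answer is
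\[
n\cdot\min\{\,md,\; m+d+D\,\}
\]
up to a factor $O(\log^3 n)$. This holds for randomized protocols with $O(\log n)$-bit rumors and packets and polynomial delay, under synchronous rounds or Poisson clocks, whenever $d\ge2$, $4\lceil\log_d n\rceil+6\le D\le n$ and $m\le n^2$. The upper bound comes from a new protocol for anonymous vertices that know only a polynomial bound on $n$. With high probability, after a setup of $O((|\edges|+nD)\log^2 n)$ expected transmissions, it delivers every rumor to every other vertex exactly once. The classical setup for one-way networks uses $O(n|\edges|)$ transmissions. The lower bound allows arbitrary network coding. It shows that \fwr{} is optimal up to a constant when $md\le D/\log n$, and that a protocol which beats $mnd$ by a large enough constant factor needs $\Omega(n/\log n)$ rounds in the worst case.
\end{abstract}

\section{Introduction}

Several rumors are placed at vertices of an unknown directed graph, and each of them must reach all vertices. This paper is about the number of transmissions that the task requires. Gripon, Skachek and Rabbat~\cite{GSR} proposed \emph{forwarding without repeating} (\fwr), in which no rumor is sent twice over the same edge. It spreads $m$ rumors with at most $m|\edges|$ transmissions, where $\edges$ is the edge set. This is optimal up to a constant if the out-degree is bounded. For larger degrees, a vertex may still hear the same rumor from each of its predecessors. We determine, up to logarithmic factors, how much of this remaining waste any protocol can avoid.

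Over two-way links the question is easy. A vertex acknowledges the first copy that it receives, and later rumors from the same source follow the resulting spanning tree. Over one-way links the receiver still knows which edge was useful, but the sender does not. The acknowledgement has to go around a directed cycle. No vertex on that cycle knows where its own edges lead, so steering one acknowledgement seems to require further acknowledgements. Flooding each of them costs $n|\edges|$ transmissions in total, on a graph with $n$ vertices.

Most work on multiple rumors measures time and assumes two-way links. This includes algebraic gossip~\cite{Deb,Avin} and multi-message broadcast in the CONGEST model~\cite{Ghaffari,Chandra,Universal}. The number of transmissions for one rumor has been studied on complete graphs~\cite{Karp} and on unknown undirected graphs, where $\Omega(|\edges|)$ are needed~\cite{AGPV,Kutten}. For one-way links, the closest work is that of Afek and Gafni~\cite{AG}. They build a spanning tree directed towards a root, and another directed away from it, using $O(n|\edges|)$ messages and $O(n|\edges|+n^2\log n)$ bits. Their construction is deterministic, given distinct names, and tolerates arbitrary delays. Combined with \fwr{} it gives $O(\min\{m|\edges|,\,mn+n|\edges|\})$ transmissions, the best general bound that we know of in the literature. Kuhn and Oshman~\cite{KO} study the time needed for aggregation in directed networks. G\k{a}sieniec~\cite{Gasieniec} builds two such trees in directed radio networks by merging groups of stations. He counts rounds and allows packets of unlimited length.

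We compare \fwr{} with a new protocol, \emph{forwarding without duplicates} (\fwd), and with all other protocols. Rumors and packets have $O(\log n)$ bits, the vertices know a polynomial bound on $n$, and the delay must be polynomial. Our results are as follows.
\begin{itemize}
\item On every strongly connected digraph of diameter $D$, with high probability, \fwd{} completes a setup of $O((|\edges|+nD)\log^2n)$ expected transmissions. From then on each rumor costs exactly $n-1$ transmissions, wherever it starts (Theorem~\ref{thm:upper}). For $n$ rumors on a dense digraph, this lowers the total from $O(n^3)$ to $O(n^2\log^2n)$.

\item For $2\le d\le n$, $4\lceil\log_dn\rceil+6\le D\le n$ and $m\le n^2$, every protocol needs
\[
\Omega\big(n\cdot\min\{md,\;m+d+D/\log n\}\big)
\]
transmissions on some digraph of out-degree at most $d$ and diameter at most $D$, even if it uses coding (Theorem~\ref{thm:lower}). Hence the better of \fwr{} and \fwd{} is worst-case optimal up to a factor $O(\log^3n)$. On the same digraph, beating $mnd$ by a large enough constant factor forces a delay of $\Omega(n/\log n)$.

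\item The transmission bounds carry over from synchronous rounds to the Poisson clock model of~\cite{GSR} (Theorem~\ref{thm:async}). We make no claim for adversarial delays.
\end{itemize}

The setup first finds some route from every vertex to a root, however long. It then shortens these routes in stages. While routes have length about $h$, it suffices to find shortcuts for about $n/h$ vertices. A shortcut has at most $D$ edges, and reporting one edge to the root costs about $h$. Each stage therefore costs about $nD$, whatever $h$ is. The difficulty is to find the shortcuts without flooding the graph for each of them. We borrow several tools: fragment merging~\cite{GHS}, finding an outgoing edge by cancellation~\cite{KKT}, isolation by geometric sampling~\cite{BGI}, recovering a path from its midpoint~\cite{Hirschberg}, hierarchies of random landmarks~\cite{TZ}, and interval routing~\cite{SK}.

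\section{Notation, Assumptions, and Problem Formulation}\label{sec:notation}

Let $\graph=(\vertices,\edges)$ be a strongly connected digraph with $n\ge2$ vertices, no loops or parallel edges, and diameter $D$. Write $d^{out}(v)$ for the out-degree of $v$, and put $\vol(U)=\sum_{v\in U}d^{out}(v)$. An \emph{out-tree} is directed away from its root and an \emph{in-tree} towards it. The subtree of an out-tree $T$ below $x$, including $x$, is $T_x$. Logarithms are to base two.

The vertices are anonymous and have private random bits. A vertex knows its out-degree and a common bound $N\ge n$. It refers to its outgoing edges by arbitrarily assigned \emph{port} numbers and does not know their heads. Nothing travels against the direction of an edge.

There are $m$ distinct \emph{rumors} of $8\lceil\log N\rceil$ bits, each initially held by one vertex. A \emph{transmission} sends one packet of at most $\kappa\log N$ bits over one edge, where $\kappa$ is a fixed, sufficiently large constant. A packet may be any function of what its sender knows, and control packets are counted like all others. Each vertex keeps a list of the rumors that it has decoded, from which nothing is ever withdrawn. The graph is \emph{covered} when every list consists of exactly the $m$ rumors. We use the two time models of~\cite{GSR}.

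\begin{description}
\item[In the synchronous model,] all vertices start together, and each makes at most one transmission per round. The \emph{delay} is the number of rounds until the graph is covered.
\item[In the asynchronous model,] the vertices have independent rate-1 Poisson clocks, and a vertex may make one transmission at each tick of its clock. Delivery is immediate. The \emph{delay} is the total number of ticks until the graph is covered.
\end{description}

\begin{definition}\label{def:cost}
Consider all instances with at most $n$ vertices, out-degree at most $d$, diameter at most $D$ and $m$ rumors, and let $N=n$. We denote by $\cN(n,d,D,m)$ the least $t$ for which some protocol, on each such instance and with probability at least $2/3$, has delay at most $n^\kappa$ and makes at most $t$ transmissions. The protocol may depend on the four parameters.
\end{definition}

\begin{definition}
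The parameters are \emph{admissible} if
\[
2\le d\le n,\qquad 4\lceil\log_dn\rceil+6\le D\le n,\qquad 1\le m\le n^2 .
\]
\end{definition}

The condition on $D$ is mild, since a digraph with $n$ vertices and out-degree at most $d$ has diameter at least $\log_dn-1$.

\section{Algorithms}\label{sec:algorithms}

We describe the algorithms in the synchronous model. A \emph{step} is a block of $N$ rounds, so that in one step a vertex can send one packet on each of its ports.

\subsection{Forwarding without repeating (\fwr)}

In \fwr, a vertex repeatedly picks a pair (known rumor, port) that it has not used before and sends that rumor on that port. If the out-degree is at most $d$, the graph is covered with at most $m|\edges|$ transmissions and delay at most $mdD$~\cite{GSR}.

\subsection{Forwarding without duplicates (\fwd)}

The setup of \fwd{} produces a spanning out-tree $T$ and a spanning in-tree $I$ with a common root $r$. Let $\nu$ be a preorder numbering of $I$. The vertices whose path to $r$ in $I$ contains $v$ have consecutive numbers, which form an interval $R(v)$. After the setup, each vertex $v$ holds a \emph{table} with the following entries: $\nu(v)$, $R(v)$, the port of its edge in $I$, and, for each child $w$ in $T$, the port leading to $w$ together with $R(w)$. A rumor that starts at $s$ is tagged with $\nu(s)$ and handled by Algorithm~\ref{alg:fwd}.

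\begin{algorithm}[h]
\small
\SetAlgoLined
On obtaining a rumor with tag $i$, initially or in a packet:\\
\Begin{
\If{$i\in R(v)$ and $v\ne r$}{queue the rumor for the edge of $I$ that leaves $v$\;}
\ForEach{child $w$ of $v$ in $T$ with $i\notin R(w)$}{queue the rumor for $w$\;}
}
In each round, send one queued packet if there is any\;
\caption{\fwd{} at vertex $v$, after the setup.}
\label{alg:fwd}
\end{algorithm}

\begin{lemma}\label{lem:once}
Algorithm~\ref{alg:fwd} delivers each rumor to all vertices with exactly $n-1$ transmissions.
\end{lemma}

\begin{proof}
Let $\Phi$ be the path in $I$ from the source $s$ to $r$, so that $\nu(s)\in R(v)$ exactly when $v\in\Phi$. The first rule sends the rumor once along $\Phi$ and nowhere else. The second rule never sends it to a vertex of $\Phi$. By induction on the depth in $T$, starting from $r\in\Phi$, every vertex outside $\Phi$ receives it exactly once, from its parent.
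\end{proof}

\subsection{Subroutines of the setup}

Each vertex first draws a uniform \emph{name} from $\{1,\dots,N^3\}$. The names are distinct with probability at least $1-1/N$. Throughout the analysis of the setup we fix distinct names, and expectations refer to the remaining random choices.

The \emph{label} of an edge consists of the name of its tail and its port number. Every setup packet carries the label of the edge on which it travels, and any timing information that its receiver needs. A vertex \emph{knows an edge} if it knows its label and the name of its head.

In a \emph{flood}, every vertex relays the first copy of a packet on all its ports in the next step. A flood costs $|\edges|$ transmissions and defines a breadth-first out-tree. Each vertex learns its depth and the label of its \emph{parent edge}, but not which of its ports lead to children.

A \emph{circuit} owned by a vertex $z$ is a walk from $z$ in which the vertex at each position stores the port that leads to the next position. The owner can send a packet to position $i$ with $i$ transmissions. It can extend the circuit by sending a port number to the last vertex. A packet delivered to $z$ by some other route is called a \emph{report}.

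\paragraph{Searching.} A \emph{search} from a vertex $a$ is a slow flood that can be stopped. Let $\lambda=\lceil2\log N\rceil$. Time is divided into slots $(\ell,i)$, where $\ell=0,1,\dots$ and, for each $\ell$, $i=\lambda,\lambda-1,\dots,0$. A slot consists of one step followed by a pause of fixed length.

The vertex $a$ has depth $0$. A vertex of depth $\ell$ gives each outgoing edge a fresh independent rank $\rho\in\{0,\dots,\lambda\}$ with $P(\rho\ge i)=2^{-i}$, and sends a \emph{probe} over that edge in slot $(\ell,\rho)$. A vertex first reached in a slot $(\ell,i)$ takes depth $\ell+1$ and records a parent edge. Thus depths are distances from $a$. To \emph{halt} the search, $a$ floods a stop signal over the probed edges only. During a slot $(\ell,i)$, this signal informs all reached vertices within $\ell+1$ steps.

\begin{lemma}\label{lem:search}
Fix a vertex set $W$ at distance $\ell+1\ge1$ from $a$. Suppose that a search from $a$ is halted during the first slot in which a probe enters $W$. Then all probed edges have their tails within distance $\ell$ of $a$, and the expected number of probes entering $W$ is at most $3$.
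\end{lemma}

\begin{proof}
Let $\rho_1,\dots,\rho_k$ be the ranks of the edges from depth $\ell$ into $W$, where $1\le k\le2^\lambda$. The last slot is $(\ell,\max_i\rho_i)$, which gives the first claim. The probes entering $W$ are those of maximal rank. Assume $k\ge2$ and put $M=\max_{i\ge2}\rho_i$. Given $M<\lambda$, the event $\rho_1\ge M$ is twice as likely as $\rho_1>M$. By symmetry $P(\rho_1>M)\le1/k$. The expected number is therefore $kP(\rho_1\ge M)\le k(2/k+2^{-\lambda})\le3$.
\end{proof}

\paragraph{Tracing.} Let $T$ be the tree of a flood or of a search, and let $F$ be the set of edges which that flood or search used. Algorithm~\ref{alg:trace} turns a path of $T$, whose edges are known only at their heads, into part of a circuit.

\begin{algorithm}[h]
\small
\SetAlgoLined
\If{$x\ne y$}{
$h\leftarrow\lfloor(\dep(x)+\dep(y))/2\rfloor$\;
$z$ sends the query $(y,\dep(y),h)$ along the circuit to $x$, which accepts it\;
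any other vertex accepts the query only if it arrives over its parent edge\;
an accepting vertex of depth $h+1$ appends its name and the label of its parent edge\;
an accepting vertex of depth less than $\dep(y)$ relays the query on its edges in $F$\;
$y$ reports the appended edge $(u,v)$ to $z$\;
$\trace(x,u)$\;
$z$ extends the circuit by $(u,v)$\;
$\trace(v,y)$\;
}
\caption{$\trace(x,y)$, run by the owner $z$ of a circuit that ends at $x$.}
\label{alg:trace}
\end{algorithm}

\begin{lemma}\label{lem:trace}
Let $T$ contain a path of length $\ell$ from $x$ to $y$, all of whose vertices can report to $z$. Suppose that $z$ knows the names and depths of $x$ and $y$ and owns a circuit ending at $x$. Then $\trace(x,y)$ extends the circuit along this path, and $z$ learns the edges of the path. It uses $\ell$ reports, $2\ell$ packets sent along the circuit, and at most $(1+\log n)|F_x|$ further transmissions, where $F_x$ is the set of edges of $F$ with tail in $T_x$.
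\end{lemma}

\begin{proof}
The copy of the query that $y$ accepts has followed the tree path. So $(u,v)$ is the edge of that path between depths $h$ and $h+1$, and correctness follows by induction. Each nontrivial call finds a different edge, using one report and two circuit packets.

Both subpaths are at most half as long as the path they come from, so there are at most $1+\log n$ levels of nontrivial calls. A call $\trace(x',y')$ relays its query only on edges of $F_x$ whose tail has depth in $[\dep(x'),\dep(y'))$, and at most once on each. Within one level these ranges are disjoint, so a level costs at most $|F_x|$.
\end{proof}

If each report and each circuit packet takes at most $t$ steps, where $t\ge\ell$, then tracing takes $O(\ell t)$ steps.

\section{Synchronous time setting}\label{sec:synchronous}

We begin with the cost of \fwd.

\begin{theorem}\label{thm:upper}
Let the vertices of a strongly connected digraph know only their out-degrees and a bound $N\ge n$. Suppose that their random names are distinct, which has probability at least $1-1/N$. Then the setup of \fwd{} always produces correct tables, in which $T$ is a breadth-first tree and $I$ has depth at most $(2+\log n)D$. In expectation it uses
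\[
O\big((|\edges|+nD)\log^2N\big)
\]
transmissions and $O(nN^2\log^2N)$ rounds. Afterwards, any $m$ rumors are spread with exactly $m(n-1)$ transmissions, in at most $m(n-1)$ rounds.
\end{theorem}

The setup has three parts. The first two are given by the following lemmas, which are proved in Appendices~\ref{app:pointers} and~\ref{app:routes}.

\begin{lemma}\label{lem:pointers}
The vertices can choose a root $r$, and at every other vertex a port, called its \emph{pointer}, so that the pointers form a spanning in-tree. This takes $O((|\edges|+nD)\log^2N)$ expected transmissions and $O(nN\log N)$ steps.
\end{lemma}

This tree may have depth close to $n$ even when $D$ is small. One report from each vertex would then cost about $n^2$. The next lemma is the main step.

\begin{lemma}\label{lem:routes}
Given the pointers, the vertices can set up routes on which every vertex can report to $r$ in at most $\min\{n,(2+\log n)D\}$ hops. Each edge of these routes is a pointer or is known to $r$. In expectation this takes $O((|\edges|+nD)\log^2N)$ transmissions and $O(nN\log^2N)$ steps.
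\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply the two lemmas, and let $T$ be the tree of a flood from $r$. Every other vertex reports its parent edge. It also sends a packet over its pointer, whose head then reports that edge. These reports, at most $2n$ in number, cost $O(nD\log n)$ transmissions. Reports queue at busy edges, but some report advances in every step, so all arrive within $2n^2$ steps.

The root now knows $T$ and all edges of the routes. It chooses $I$ as a shortest-path in-tree in the subgraph that it knows, and computes all tables.

To distribute the tables, $r$ numbers the vertices in preorder of $T$. It treats the edges $(u,v)$ of $T$ in order of depth, sending to $u$ the port of $(u,v)$ and the interval of numbers in $T_v$. This packet is addressed to the number of $u$. Each vertex passes it to the child whose stored interval contains the address, and keeps it if there is none. The intervals on the way to $u$ were stored earlier, so the packet reaches $u$ in at most $D$ hops. The $O(n)$ table entries are sent in the same way, and a last flood ends the setup. This part takes $O(|\edges|+nD)$ transmissions and $O(nD)$ steps.

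The final claim follows from Lemma~\ref{lem:once}, since some queued packet is sent in every round until the graph is covered.
\end{proof}

We turn to the lower bound. Its main point is that a protocol must either send many packets on a constant fraction of the edges, or carry $\Omega(n)$ bits of feedback over distance $\Omega(D)$.

\begin{theorem}\label{thm:lower}
There is a constant $\gamma=\gamma(\kappa)>0$ with the following property. For all admissible parameters with $n$ large enough and $N=n$, there is a digraph with at most $n$ vertices, out-degree at most $d$ and diameter at most $D$, together with a distribution of port numberings and rumors, such that every protocol satisfies the following with probability $1-O(1/n)$. If its delay is at most $n^\kappa$, then
\begin{enumerate}
\item[(i)] it makes at least $\gamma n(m+d)$ transmissions; and
\item[(ii)] if it makes fewer than $\gamma mnd$ transmissions, then it makes at least $\gamma nD/\log n$ transmissions and its delay is at least $\gamma n/\log n$.
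\end{enumerate}
This holds even if the vertices share random bits and know the graph and their positions in it, with only the port numbering hidden.
\end{theorem}

\begin{proof}
Put $k=\lfloor n/5\rfloor$, $\delta=\min\{d,k\}$, $L=\min\{\lfloor D/2\rfloor,k\}$ and $h=\lceil\log_dn\rceil$. For large $n$ we have $k\ge n/6$, $\delta\ge d/6$ and $L\ge D/6$.

Take an out-tree with root $s$, leaves $a_1,\dots,a_k$ and depth at most $h$, in which every internal vertex has between $2$ and $d$ children. Give each $a_i$ one edge to a private vertex $b_i$ and one edge to each of $\delta-1$ shared vertices $w_1,\dots,w_{\delta-1}$. Join all $b_i$ and all $w_j$ to $p_1$, and add the \emph{return path} $p_1\to p_2\to\dots\to p_L\to s$, which has $L$ edges. The graph is strongly connected. It has at most $5k$ vertices, out-degree at most $d$, and diameter at most $2h+L+3\le D$.

Number the ports of each $a_i$ uniformly and independently, and let $X_i$ be the port leading to $b_i$. All rumors start at $s$. The first half of the $j$th rumor encodes $j$, and the second halves are uniform and independent. So the set of rumors is uniform over at least $n^{4m}$ values. Fix the random bits of the protocol.

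The \emph{transcript} of an edge lists the packets sent over it together with their rounds. Within $n^\kappa$ rounds there are fewer than $2n^{2\kappa}$ possible pairs (round, packet). Hence
\begin{equation}\label{eq:count}
\text{there are at most $n^{3\kappa t}$ transcripts with at most $t$ packets.}
\end{equation}
Consider a run with delay $\tau\le n^\kappa$, and cut all transcripts after round $\tau$. Put $\varepsilon=2/(3\kappa)$, and call a port \emph{heavy} if it carries more than $\varepsilon m$ packets.

\emph{All ports $X_i$ are heavy.} The vertex $b_i$ has one incoming edge. To each transcript of that edge associate the first $m$ entries, if they exist, that $b_i$ would put on its list after receiving this transcript and nothing else. In a run that covers the graph, these entries are the rumors. By~\eqref{eq:count}, the transcripts with at most $\varepsilon m$ packets yield at most $kn^{2m}$ sets, over all $i$ together. The true set is among them with probability at most $kn^{-2m}\le1/n$. Outside this event every $X_i$ is heavy, so there are at least $\varepsilon mk$ transmissions.

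\emph{Many ports are tried.} Reveal the head of a port of $a_i$ when that port is first used, and reveal the remaining heads after the run. Each revealed head is uniform among those of $a_i$ not yet revealed. So the positions $\xi_i$ at which the vertices $b_i$ appear are independent and uniform on $\{1,\dots,\delta\}$. A heavy port is used, so $a_i$ transmits at least $\xi_i$ times. By Hoeffding's inequality, $\sum_i\xi_i\ge k\delta/4$ except with probability $e^{-k/8}$. Together with the previous paragraph this proves~(i).

\emph{Feedback is needed.} Fix the rumors, a value $\tau\le n^\kappa$, an edge $f$ of the return path, and a transcript $y$ with at most $k/(3\kappa\log n)$ packets. Consider the set formed by the out-tree and the part of the return path after $f$. The only edge entering this set is $f$. Therefore, if $f$ has transcript $y$, the heavy ports of $a_i$ form a set $H_i(\tau,f,y)$ that does not depend on the port numberings of $a_1,\dots,a_k$. If $\sum_i|H_i(\tau,f,y)|\le k\delta/4$, the inequality of arithmetic and geometric means gives
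\[
P\big(X_i\in H_i(\tau,f,y)\text{ for all }i\big)=\prod_{i=1}^k\frac{|H_i(\tau,f,y)|}{\delta}\le4^{-k}.
\]
By~\eqref{eq:count} there are at most $n^\kappa L2^k$ triples $(\tau,f,y)$. So, except with probability $n^{\kappa+1}2^{-k}$, a run in which all $X_i$ are heavy is of one of two kinds.

In the first kind, more than $k\delta/4$ ports are heavy, and there are more than $\varepsilon mk\delta/4$ transmissions. In the second kind, every edge of the return path carries more than $k/(3\kappa\log n)$ packets. Then there are more than $Lk/(3\kappa\log n)$ transmissions, and $\tau>k/(3\kappa\log n)$. This proves~(ii).
\end{proof}

The two theorems combine into our main result.

\begin{corollary}\label{cor:main}
There are constants $c,C>0$ such that, for all admissible parameters with $n$ large enough,
\[
c\,n\min\Big\{md,\;m+d+\frac{D}{\log n}\Big\}\;\le\;\cN(n,d,D,m)\;\le\;C\,n\min\big\{md,\;m+(d+D)\log^2n\big\}.
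\]
\end{corollary}

\begin{proof}
For the upper bound, run whichever of \fwr{} and \fwd{} has the smaller bound, and use $|\edges|\le nd$. By Markov's inequality, the cost and the duration of the setup are both within ten times their expectations with probability at least $4/5-1/n$. For the lower bound, a protocol as in Definition~\ref{def:cost} has, with positive probability, a successful run that satisfies (i) and (ii).
\end{proof}

The two sides differ by a factor $O(\log^3n)$. They agree up to a constant when $md\le D/\log n$, where \fwr{} is optimal, and when $m\ge(d+D)\log^2n$, where \fwd{} is optimal.

We have not optimized the duration of the setup, but Theorem~\ref{thm:lower}(ii) shows that some polynomial delay is unavoidable. For example, let $m=d=\lceil\log^3n\rceil$ and $D=4\lceil\log_dn\rceil+6$. Then \fwr{} finishes in polylogarithmic time, and \fwd{} improves on the bound $mnd$ by a factor $\Omega(\log n)$. Every protocol with such a saving needs $\Omega(n/\log n)$ rounds in the worst case.

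\section{Asynchronous time setting}\label{sec:asynchronous}

Poisson clocks are regular enough to imitate rounds without any extra transmission.

\begin{theorem}\label{thm:async}
With probability at least $1-2/N$, a synchronous protocol can be simulated in the asynchronous model with the same transmissions, each one bit longer, so that $t$ rounds take at most $nN^2(t+1)^4$ ticks. Theorem~\ref{thm:lower} and Corollary~\ref{cor:main} also hold in the asynchronous model.
\end{theorem}

\begin{proof}
Each vertex performs round $t$ at tick number $N^2t^4$ of its own clock. The time of that tick has mean and variance $N^2t^4$. By Chebyshev's inequality, it deviates from its mean by $N^2t^3$ or more with probability at most $1/(N^2t^2)$. The sum over all vertices and all $t$ is less than $2/N$.

Suppose that no such deviation occurs. Since $t^4+t^3\le(t+1)^4-(t+1)^3$, all vertices perform round $t$ before any of them performs round $t+1$. A packet carries the parity of its round, so a receiver that has not yet performed this round can set the packet aside until it has. The simulation is then exact. Round $t$ ends before any clock has ticked $N^2(t+1)^4$ times. Polynomial delays thus remain polynomial, which gives the upper bound of Corollary~\ref{cor:main}.

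For the lower bounds, regard each tick as a round and the clocks as shared random bits. An asynchronous protocol then becomes a synchronous one, to which Theorem~\ref{thm:lower} applies.
\end{proof}

Table~\ref{table:summary} collects the bounds.

\begin{table}[h]
\begin{center}
\begin{tabular}{|l|c|}
\hline
Protocol & Number of transmissions\\
\hline
\fwr{}~\cite{GSR} & at most $mnd$\\
\hline
Forwarding on the trees of~\cite{AG} & $O(mn+n^2d)$\\
\hline
\fwd{} (expected, given distinct names) & $m(n-1)+O\big(n(d+D)\log^2n\big)$\\
\hline
Any protocol with delay at most $n^\kappa$ & $\Omega\big(n\min\{md,\,m+d+D/\log n\}\big)$\\
\hline
\end{tabular}
\end{center}
\caption{Worst-case cost of spreading $m$ rumors, for admissible parameters, in either time model.}
\label{table:summary}
\end{table}

\appendix

\section{Proof of Lemma~\ref{lem:pointers}}\label{app:pointers}

We use one published result. On a one-way ring of $k$ processors with distinct names, a leader can be elected deterministically with $O(k\log k)$ messages of $O(1)$ names each, without knowledge of $k$~\cite{Peterson}.

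Between phases the pointers form a forest of in-trees. We call the vertex set of such a tree a \emph{basin}, and its root a \emph{sink}. Initially there are no pointers. A vertex other than a sink need not know to which basin it belongs. The phases are indexed by $q=2,4,8,\dots$, and we maintain the following invariant:
\begin{center}
at the start of phase $q$, every basin has at least $q/2$ vertices.
\end{center}
A basin is \emph{small} if it has fewer than $q$ vertices. Every part of a phase is allotted a fixed number of steps, depending only on $N$ and $q$.

\paragraph{Sizes.} Each vertex notifies the head of its pointer, so all vertices learn how many pointers enter them. A vertex $v$ that has received a number over each entering pointer sets $\sigma(v)$ to one plus their sum, and sends $\sigma(v)$ over its own pointer. This takes at most $2n$ transmissions and $O(N)$ steps. Each sink learns the size of its basin, and $\sigma$ strictly increases along pointers.

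The sink $z$ of each small basin $B$ now runs the procedure below. Its packets are tagged with the name of $z$, and vertices keep separate state for each tag. The pointers stay fixed meanwhile, so the procedures of different sinks do not affect each other.

\paragraph{Tallies.} Suppose that some vertices hold integer counters, the others holding zero. A \emph{tally} lasts $q$ steps. In step $t$, each vertex $v$ with $\sigma(v)=t$, a pointer and a nonzero counter sends the counter over its pointer. The receiver adds it to its own counter. At the end $z$ reads its counter, and all counters are erased.

The value read is the sum of the initial counters over $B$. There are at most $|B|$ transmissions inside $B$. Outside $B$, each initially nonzero counter causes at most $q$ transmissions. If all counters are zero, the tally is free.

\paragraph{Finding an exit.} The sink starts a search with pauses of $2q$ steps. Each pause begins with a tally, in which the counter of a vertex is the number of probes that it sent in this slot minus the number that it received. As long as all senders lie in $B$, the sink reads the number of probes that left $B$. If this number is positive, it halts the search. If that happens in a slot $(\ell,i)$, all vertices of depth at most $\ell$ lie in $B$. So $\ell+1\le|B|<q$, and the stop signal arrives before the pause ends.

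If no tally is positive in the slots with $\ell<q$, then $B$ contains every vertex reachable from $z$, so $B=\vertices$. In that case $z$ becomes the root. It says so by a flood, for which $N$ steps of each phase are reserved, and no further phase is run.

Otherwise, let $Z$ be the set of probed edges that leave $B$. Lemma~\ref{lem:search} with $W=\vertices\setminus B$ gives $\Ex|Z|\le3$. The sink finds the label of one edge of $Z$ bit by bit. To test a prefix, it floods the prefix over the probed edges. The last tally is then repeated, counting only probes whose edge label has this prefix. The result is the number of edges of $Z$ with that prefix. After $O(\log N)$ tests, $z$ has the label of an edge $e\in Z$. The tail $y$ of $e$ has depth $\ell$.

The sink now runs $\trace(z,y)$ in the search tree, starting from the empty circuit. The path lies in $B$, so its vertices can report along the pointers in fewer than $|B|$ hops. The sink extends the circuit by $e$. Finally, it tells each vertex of the path to adopt its circuit port as its pointer once the time allotted to the procedures is over.

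\paragraph{Restoring the forest.} After this change, the pointers lead from each vertex of $B$ to the path, and along the path and $e$ into another basin. So every old basin lies within one weak component of the new pointer graph, and a small basin shares its component with another basin. Every component therefore has at least $q$ vertices.

A component has either one sink or one directed cycle. Run the computation of $\sigma$ again. The vertices that have not obtained a value after $N+1$ steps are exactly those on cycles. Each cycle elects a leader by~\cite{Peterson}, and the leader erases its pointer. This takes $O(n\log n)$ transmissions and $O(N\log N)$ steps. The components are now basins, and the invariant holds for phase $2q$.

If the phase with $q/2\le n<q$ is reached, there is only one basin and it is small. So a root is found within $1+\log n$ phases.

\paragraph{Cost.} Fix a small basin $B$, and note that $q\le2|B|$. The probes and the stop signal cost at most $2\vol(B)$. At most $(D+1)(\lambda+1)$ slots contain a probe, and only the last of them creates counters outside $B$. The tallies of the search thus cost at most $(D+1)(\lambda+1)|B|+q|Z|$. Each prefix test costs at most $\vol(B)+|B|+q|Z|$. By Lemma~\ref{lem:trace}, tracing and changing the pointers cost $O(\vol(B)\log n+D|B|)$. The expected total for $B$ is
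\[
O\big((\vol(B)+D|B|)\log N\big).
\]
Summing over the disjoint basins and over the phases gives $O((|\edges|+nD)\log^2N)$.

One procedure takes $O(q^2\log N)$ steps and sends at most one packet per edge in each step. There are at most $2N/q$ basins, so all procedures can run together if each of their steps is stretched to $\lceil2N/q\rceil$ steps. A phase then lasts $O(Nq\log N)$ steps. Since $q\le2n$, the total is $O(nN\log N)$. \qed

\section{Proof of Lemma~\ref{lem:routes}}\label{app:routes}

By summing along the pointers, $r$ learns $n$ and $|\edges|$. It floods these values. Let $T$ be the tree of this flood. By taking maxima along the pointers, $r$ learns the depth $D_r$ of $T$, where $1\le D_r\le D$. All this takes $O(|\edges|)$ transmissions and $O(N)$ steps. Put $h_j=n/2^j$.

\paragraph{Landmarks.} Let $S_0=\{r\}$. For $j\ge1$, the set $S_j$ consists of $r$ and two further kinds of vertices.
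\begin{itemize}
\item Counts are passed along the pointers, starting at the leaves. A vertex adds one to the sum of the counts that it receives. If the result is at least $h_j$, it joins $S_j$ and passes on zero. Otherwise it passes on the result.
\item Each vertex $v$ also joins $S_j$ with probability $\min\{1,2^jd^{out}(v)/|\edges|\}$, independently for all $v$ and $j$.
\end{itemize}
The first rule selects at most $n/h_j=2^j$ vertices, so $\Ex|S_j|\le2^{j+1}+1$. Counts strictly increase along a run of unselected vertices. Hence the pointers lead from any vertex to $S_j$ in at most $h_j$ hops.

For the analysis we condition on the pointers and on $T$, and regard all the sets $S_j$ as drawn in advance. They are then independent. We claim that, for any fixed ordering $v_1,\dots,v_n$ of the vertices, the longest prefix $U$ disjoint from $S_j$ satisfies
\begin{equation}\label{eq:prefix}
\Ex[\vol(U)]\le|\edges|/2^j .
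\end{equation}
This is trivial for $j=0$. For $j\ge1$, let $\pi_i$ be the probability with which the second rule selects $v_i$. Then
\[
\Ex[\vol(U)]\le\sum_id^{out}(v_i)\prod_{t\le i}(1-\pi_t)\le\frac{|\edges|}{2^j}\sum_i\pi_i\prod_{t<i}(1-\pi_t)\le\frac{|\edges|}{2^j}.
\]
For the middle inequality, terms with $\pi_i=1$ vanish on the left, and all other terms have $d^{out}(v_i)=\pi_i|\edges|/2^j$.

\paragraph{Routes.} The algorithm runs in epochs $j=1,2,\dots$. A completed epoch $j$ gives each $a\in S_j$ a circuit owned by $r$, whose edges $r$ knows. This circuit follows $T$ from $r$ to $a$, and then a shortest path from $a$ to $S_{j-1}$. The second part is the \emph{link} of $a$. It has length at most $\min\{D,h_j\}$, and it is empty if $a\in S_{j-1}$. Circuits are stored under the key $(j,a)$, so a packet can follow a link with a header of $O(\log N)$ bits.

The \emph{level-$j$ route} of a vertex follows the pointers to the first vertex of $S_j$, and then links of the epochs $j,j-1,\dots,1$. It ends at $r$. Since $h_j+\sum_{i=1}^jh_i=n$, its length is at most
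\begin{equation}\label{eq:route}
h_j+\sum_{i=1}^j\min\{D,h_i\}\le\min\{n,\;h_j+jD\}.
\end{equation}
The level-$0$ routes use only pointers, so they are available from the start.

\paragraph{Epoch $j$.} If $D_r>h_j$, the root stops the algorithm. Otherwise it runs the epoch, in which all reports use the level-$(j-1)$ routes.

Let $K$ be the union of the paths of $T$ from $r$ to $S_{j-1}$. For $j=1$ this is just $r$. For $j>1$ the root knows the edges of $K$, and the vertices of $K$ were marked in the previous epoch. The \emph{gate} of a vertex outside $K$ is the first edge outside $K$ on its path from $r$ in $T$.

The root announces the epoch by a flood in which each vertex relays the copy received over its parent edge. The first vertex outside $K$ on each tree path writes its gate into the packet. In this way all vertices outside $K$ learn their gates. Next $S_j$ is selected, and each of its members reports its name, its depth and its gate, if it has one. These reports arrive within $n^2$ steps. The root then serves the members $a\in S_j$ one at a time, as follows.
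\begin{enumerate}
\item If $a\in K$, the root builds a circuit to $a$, one known edge at a time. Otherwise it builds a circuit in this way to the head $x$ of the gate of $a$, and runs $\trace(x,a)$ in $T$ with $F=\edges$. It then marks the vertices of the circuit for the next epoch. If $a\in S_{j-1}$, nothing more is needed.

\item The root tells $a$ to start a search with pauses of $3n$ steps. Any vertex of $S_{j-1}$ that is reached reports its name and its depth in the search. If several of these reports compete for an edge, only the one with the smallest name is kept. So at least one arrives within $n$ steps, and none is in transit after that. The root then tells $a$ to halt the search, which is done before the pause ends.

\item Let $b$ be a vertex whose report arrived. If its depth in the search exceeds $h_j$, the root stops the algorithm. Otherwise it runs $\trace(a,b)$ in the search tree, which creates the link of $a$.
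\end{enumerate}

\paragraph{Outcome.} An epoch is run only if $h_j\ge D_r\ge1$. So the algorithm stops, before or during some epoch $J\le1+\log n$, and the root announces this by a flood. Both reasons for stopping exhibit a distance larger than $h_J$. Hence $h_{J-1}=2h_J<2D$. By~\eqref{eq:route}, the level-$(J-1)$ routes have length at most $\min\{n,(J+1)D\}$. They are the routes required by the lemma.

\paragraph{Cost.} Fix an epoch $j$ that is run, completely or in part. The announcement and the selection of $S_j$ cost $O(|\edges|)$.

Consider first the reports and the packets sent along circuits. Put $g=\min\{D,h_j\}\ge1$. Both parts of each circuit have length at most $g$. By Lemmas~\ref{lem:search} and~\ref{lem:trace}, each landmark causes $O(g)$ such packets in expectation. By~\eqref{eq:route}, each of them travels $O(h_j+jD)$ hops. A landmark thus costs $O(g(h_j+jD))=O(jh_jD)$. Since $\Ex|S_j|=O(n/h_j)$, the expected total is $O(jnD)$.

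It remains to count the probes, the stop signals and the relayed queries of \trace. For each vertex $a$, fix two orderings of $\vertices$. The first lists $T_a$, then the rest of the subtree of the parent of $a$, and so on, so that every subtree $T_x$ containing $a$ is a prefix. The second lists the vertices by distance from $a$. Let $U_a$ and $U'_a$ be the longest prefixes of these orderings that are disjoint from $S_{j-1}$.

In item~1 we have $x\notin K$, so $T_x$ contains no vertex of $S_{j-1}$. Hence $T_x\subseteq U_a$. In items~2 and~3, Lemma~\ref{lem:search} shows that all probed edges have their tails in $U'_a$. By Lemma~\ref{lem:trace}, the transmissions in question number at most
\[
(3+\log n)\sum_{a\in S_j}\big(\vol(U_a)+\vol(U'_a)\big).
\]
The sets $U_a$ and $U'_a$ are determined by $S_{j-1}$, which is independent of $S_j$. By~\eqref{eq:prefix}, the sum has expectation at most
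\[
(2^{j+1}+1)\cdot\frac{2|\edges|}{2^{j-1}}\le10|\edges| .
\]
So epoch $j$ contributes $O(|\edges|\log n+jnD)$ to the expected number of transmissions. At most $\log n$ epochs are run, for a total of $O((|\edges|+nD)\log^2n)$.

Finally, serving a landmark takes $O(h_jn\log N)$ steps. The one exception is a search that makes the root stop, which takes $O(n^2\log N)$ steps. Each epoch therefore contributes $O(n^2\log N)$ to the expected number of steps, and the total is $O(nN\log^2N)$. \qed

\end{document}
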